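# Distributions, Maps and Points: What Distributional Universality Implies for Invertible Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An invertible architecture is distributionally universal if it can push any base density close to any distribution. This is usually proved by showing that the architecture approximates a rich class of maps. Autoregressive flows show that a distributionally universal architecture need not approximate all maps. We ask which other exceptions exist, among all groups of locally Lipschitz maps that include a bias. First, we show that a distributionally universal architecture is either block triangular in one fixed basis or approximates every measurable map in probability, provided that it has a scaling layer or a non-constant Jacobian determinant. Second, without this proviso, it interpolates almost every finite data set exactly, unless some linear coordinate is always transformed independently of the others. The proof also yields a necessary and sufficient condition for universal approximation by architectures with bias and scaling.

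## 1 Introduction

Suppose that a normalising flow architecture is known to turn noise into any distribution of images, and that we now want it to send each blurred image to its sharp version. Can it do so? The guarantee concerns only the law of the output. It does not say which input goes to which output, and that is what the new task prescribes.

Invertible networks are used to fit distributions, to approximate maps and to interpolate points, and each use has its own notion of universality. Approximating maps is enough for fitting distributions (Teshima et al., 2020; Ishikawa et al., 2023). The reverse implication is false. An autoregressive flow with a fixed ordering can fit every distribution, although its first output depends only on its first input.

One might expect many more counterexamples. A density is one function of $d$ variables, whereas a map consists of $d$ such functions, so fitting distributions uses only a small part of the available freedom. To our knowledge, the counterexamples have not been determined.

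We show that, once an architecture can be stacked, inverted and shifted, triangular structure is essentially the only obstacle. We make no assumption on the form of the layers, and they need not be smooth. We prove the following.

- **From distributions to maps (Section 4, Theorem 4).** A distributionally universal architecture is block triangular or approximates every measurable map in probability. The one side condition is automatic if distributions are approximated in total variation.
- **A criterion (Section 4, Theorem 5).** An architecture with a scaling layer is a universal approximator if and only if it is not affine and has no block triangular subgroup of finite index.
- **The mode of convergence (Proposition 6).** Both results are false for $L^p$ convergence.
- **From distributions to points (Section 5, Theorem 7).** A distributionally universal architecture maps almost every point cloud exactly onto almost every other cloud of the same size. It can also prescribe the pairing if and only if it has no autonomous coordinate.

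## 2 Background and Problem Setup

We first fix notation, and then define architectures and the properties that we compare.

**Notation.** We write $V=\mathbb R^d$, $\gamma$ for the standard Gaussian on $V$, and $g_\#\mu$ for a pushforward. The translation by $v$ is $\tau_v$. A *scaling* is a map $x\mapsto\lambda x$ with $0<\lambda<1$. For a subspace $W$, the quotient map is $\pi_W:V\to V/W$. Null sets refer to Lebesgue measure. Maps act on tuples in $V^n$ entry by entry, and the symmetric group $S_n$ permutes the entries.

**Problem setup.** We identify an architecture with the set $G$ of maps that it represents at some finite depth.

**Assumption 1.** An *architecture* is a set $G$ of bijections of $V$ such that

1. $G$ is closed under composition and inversion,
2. every $g\in G$ is locally Lipschitz,
3. $G$ contains all translations.

Any collection of locally bi-Lipschitz layers generates an architecture when the layers can be run in both directions and biases are allowed. Examples are coupling layers, invertible residual layers, spline layers and leaky ReLU activations.

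**Definition 2 (Universality).** $G$ is *distributionally universal* if, for every absolutely continuous probability measure $\mu$, the set $\{g_\#\mu:g\in G\}$ is weakly dense in the probability measures on $V$. It is a *universal approximator* if every Borel map $V\to V$ is a limit in $\gamma$-probability of elements of $G$.

The first notion is that of Teshima et al. (2020). In the second, convergence under $\gamma$ implies convergence under every absolutely continuous $\mu$. Every probability measure is a Borel image of such a $\mu$, so universal approximators are distributionally universal.

**Definition 3 (Triangular structure).** A group of bijections *preserves* a subspace $W$ if $x-y\in W$ implies $g(x)-g(y)\in W$ for all its elements $g$. It is *block triangular* if it preserves some $W\notin\{0,V\}$. It has an *autonomous coordinate* if it preserves a hyperplane.

Thus $G$ is block triangular if, in one fixed linear basis, all its maps have the form $(x_1,x_2)\mapsto(g_1(x_1),g_2(x_1,x_2))$. It has an autonomous coordinate if $x_1$ can be taken scalar. If $G$ preserves $W$, it induces a *quotient architecture* on $V/W$, which inherits distributional universality.

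## 3 Related Work

**Universality of normalising flows.** Increasing triangular maps transport any density to any other (Bogachev et al., 2005). Huang et al. (2018) and Jaini et al. (2019) obtain distributional universality by approximating these maps. Teshima et al. (2020) and Ishikawa et al. (2023) prove approximation of diffeomorphisms for several architectures that contain all invertible affine maps. They deduce weak distributional universality from $L^p$ approximation, and Ishikawa et al. deduce universality in total variation from Sobolev approximation. Theorem 4 goes in the opposite direction.

**Interpolation and control.** Viewing a residual network as a control system gives sufficient conditions for interpolation and approximation (Cuchiero et al., 2020; Li et al., 2023; Ruiz-Balet and Zuazua, 2023; Duan and Cai, 2023). Cheng et al. (2025) show that affine-invariant families with a nonlinearity interpolate, and that interpolation and approximation do not imply each other in general. Nearest to our question, Álvarez-López et al. (2026) study point interpolation together with distributional universality for flows, and give sufficient conditions that they verify for affine-invariant families. We start from an arbitrary architecture and identify its obstructions. We require no linear layers in Theorem 7 and only one scaling in Theorem 5. The earlier approximation theorems give stronger modes of convergence for their specific families.

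**Transformation groups.** Our proofs adapt several known ideas. The graded algebra of leading Taylor terms and its rank-one elements come from the theory of infinite Lie groups (Singer and Sternberg, 1965; Guillemin et al., 1967). Conjugating by a contraction to obtain flows in the closure of a group goes back to Nakai (1994) and Loray and Rebelo (2003). Polynomial shears are central in Andersén and Lempert (1992). Collapsing cells and then moving them as points is the strategy of Li et al. (2023) and Ruiz-Balet and Zuazua (2023). Theorem 7 is a continuous relative of Cameron's (1976) theorem on permutation groups that are transitive on unordered sets. We prove it by a random separation argument in the style of Dudley (1978).

## 4 From Distributions to Maps

The idea behind the result is as follows. For a network $g$, the maps $g^{-1}\circ\tau_{tv}\circ g$ form a curve in $G$ through the identity. Its velocity field may be discontinuous, but random biases average it into a smooth field whose flow $G$ can approximate.

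Distributional universality forces these fields to span an infinite-dimensional space. Their leading Taylor terms then include fields that cut space along a hyperplane and move one side rigidly. If $G$ is not block triangular, such cuts are available in enough directions to break the input into small pieces and move each piece separately. A contraction lets us zoom in far enough for the leading terms to dominate.

**Theorem 4 (Approximation).** Let $d\ge2$ and let $G$ be a distributionally universal architecture. Suppose that $G$ contains a scaling, or a map $g$ for which $|\det Dg|$ is not a.e. constant. Then exactly one of the following holds:

1. $G$ is block triangular,
2. $G$ is a universal approximator.

The side condition holds whenever $G$ can approximate every density from every other in total variation. Indeed, maps with constant Jacobian determinant send uniform distributions to uniform distributions. These cannot approach, in total variation, a density that takes two different positive values on sets of positive measure.

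The theorem limits what an architecture can contribute to learning from unpaired data. In case 2, *every* Borel map that transports an absolutely continuous $\mu$ to $\nu$ is a limit of networks whose output laws converge to $\nu$. At unrestricted depth, such an architecture excludes no pairing.

When a scaling is available, the same argument replaces distributional universality by conditions that can be checked on the layers.

**Theorem 5 (Criterion).** Let $d\ge 2$ and let $G$ be an architecture that contains a scaling. Then $G$ is a universal approximator if and only if it contains a non-affine map and none of its subgroups of finite index is block triangular.

Convergence in probability leaves the network uncontrolled on a small set of inputs. This cannot be avoided.

**Proposition 6 (No $L^p$ version).** The holomorphic automorphisms of $\mathbb C^2\cong\mathbb R^4$ form an architecture that contains a scaling and is a universal approximator. For $p\geq1$, every $L^p$ limit of its elements on a ball is holomorphic in that ball.

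## 5 From Distributions to Points

Approximation in probability does not give exact values at given points. The next theorem does, and it also covers block triangular architectures.

**Theorem 7 (Interpolation).** Let $d\ge2$ and let $G$ be a distributionally universal architecture.

1. For every $n$ there is an open $G$-orbit $O_n\subset V^n$ such that $\bigcup_{\sigma\in S_n}\sigma O_n$ has full measure.
2. $O_n$ has full measure for every $n$ if and only if $G$ has no autonomous coordinate.

Let inputs $(x_1,\dots,x_n)$ and labels $(y_1,\dots,y_n)$ be drawn from densities on $V^n$. By part 1, almost surely some $g\in G$ maps the set of inputs onto the set of labels. By part 2, in the absence of an autonomous coordinate we can require $g(x_i)=y_i$ for all $i$.

Part 2 follows from counting. By part 1, generic $m$-tuples fall into at most $m!$ orbits. Suppose that $G$ preserves a relation that locates a point in two or more independent directions. Using a few entries of a tuple as landmarks for the others, we can then distinguish more than $m!$ kinds of $m$-tuples. So an invariant relation can see only one direction, and this direction is an autonomous coordinate.

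## 6 Examples

**One nonlinear layer.** In the plane, take the biases, one scaling, one rotation by an irrational multiple of $\pi$, and any one non-affine locally bi-Lipschitz bijection. A subgroup of finite index contains a nonzero power of the rotation, so it preserves no line. By Theorem 5, these layers generate a universal approximator. In any dimension $d\geq 2$ the same holds with the rotation group in place of the single rotation.

**The two exceptions differ.** Consider all diffeomorphisms $(x_1,x_2)\mapsto(g_1(x_1),g_2(x_1,x_2))$ of $\mathbb R^2\times\mathbb R$ for which $g_1$ is a diffeomorphism. They include the increasing triangular diffeomorphisms, so they are distributionally universal. They preserve no hyperplane. Hence they interpolate almost every data set without being a universal approximator.

**Finite index matters.** Coordinatewise diffeomorphisms of $\mathbb R^2$, together with the swap of the coordinates, preserve no line. They nevertheless have a block triangular subgroup of index two and are not a universal approximator. In Theorem 4 such examples are ruled out by distributional universality.

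## 7 Discussion

Theorems 5 and 7 are characterisations under their stated assumptions. Theorem 4 leaves one case open: architectures that are universal in the weak topology, have only constant Jacobian determinants, and contain no scaling. Our proof does not produce a controlled contraction there.

We use inversion and biases throughout, and we do not treat families that are closed only under composition. The results are qualitative and give no bound on depth. It would be interesting to know whether a depth bound for fitting distributions implies one for approximating maps.

## Appendix A Proofs

Besides textbook facts, we use two published results.

- **Sternberg (1957).** Let a smooth vector field vanish at $0$. Suppose that the eigenvalues $\alpha_j$ of its derivative there have negative real parts and satisfy no relation $\alpha_i=\sum_jm_j\alpha_j$ with integers $m_j\ge0$ and $\sum_jm_j\ge2$. Then a smooth chart tangent to the identity at $0$ makes the field linear.
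- **Palais (1957).** A finite-dimensional Lie algebra of smooth vector fields that is generated by complete fields consists of complete fields.

### A.1 The Vector Fields of an Architecture

In this subsection $d\ge1$. Every $g\in G$ preserves null sets and is differentiable a.e. At a point $x$ of differentiability, $Dg(x)$ is invertible and $g^{-1}$ is differentiable at $g(x)$. Put
$$g^*X=(Dg)^{-1}\,X\circ g,\qquad \mathfrak c=\operatorname{span}\{g^*v: g\in G,\ v\in V\}\subset L^\infty_{\rm loc}.$$
The field $g^*v$ is the velocity of $g^{-1}\tau_{tv}g$ at $t=0$. By the chain rule, $g^*\mathfrak c=\mathfrak c$ for all $g\in G$. Let
$$\mathfrak s=\operatorname{span}\{X*\psi: X\in\mathfrak c,\ \psi\in C_c^\infty\},\qquad \mathfrak h=\{DY(0):Y\in\mathfrak s\}.$$
The space $\mathfrak s$ consists of smooth fields, contains the constants and is translation invariant. In particular $\{DY(x):Y\in\mathfrak s\}=\mathfrak h$ for every $x$. The spaces $\mathfrak c$ and $\mathfrak s$ have the same closure $\bar{\mathfrak c}$ in $L^1_{\rm loc}$. Each $g^*$ is continuous on $L^1_{\rm loc}$ and so preserves $\bar{\mathfrak c}$.

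If $\mathfrak c$ is finite-dimensional, then $\mathfrak c=\mathfrak s$. In that case every $(Dg)^{-1}$ is smooth, and hence so is every $g\in G$.

**Lemma 8.** Let $\mathcal E$ be a translation-invariant linear space of smooth, possibly vector-valued functions. Suppose that for some $k\geq1$ and some point $b$, every element whose derivatives of order less than $k$ vanish at $b$ also has vanishing derivatives of order $k$ at $b$. Then $\mathcal E$ is finite-dimensional.

*Proof.* The derivatives of order $k$ are a fixed linear function of the lower ones at $b$, and by translation invariance at every point. Along each line, the lower derivatives therefore solve a linear ODE. Their values at $b$ determine the element. ∎

**Lemma 9.** Let $G$ be distributionally universal and let $P,Q\subset V^n$ be open and nonempty. Then $\sigma gP\cap Q\neq\emptyset$ for some $g\in G$ and $\sigma\in S_n$. Consequently, some tuple has a dense orbit under $G\times S_n$.

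*Proof.* We may take $P=\prod P_i$ and $Q=\prod Q_j$ to be products of open balls, with the $Q_j$ disjoint. Let $\mu$ be the average of the uniform laws on the $P_i$. By approximating the uniform law on the centres of the $Q_j$, we find $g$ with $g_\#\mu(Q_j)>1/n-1/n^2$ for all $j$.

Join $i$ to $j$ if $gP_i$ meets $Q_j$. If a nonempty set $J$ of indices $j$ has $r$ neighbours, then
$$r/n\ \ge\ g_\#\mu\Big(\bigcup_{j\in J}Q_j\Big)\ >\ (|J|-1)/n.$$
Hall's theorem gives a perfect matching, which proves the first claim. The second follows from Baire's theorem, letting $Q$ range over a countable base. ∎

**Lemma 10.** If $G$ is distributionally universal, then $\mathfrak c$ is infinite-dimensional.

*Proof.* Suppose that $\dim\mathfrak c=m<\infty$. Then $\kappa(x)=\{X\in\mathfrak c:X(x)=0\}$ has codimension $d$. It defines a smooth map into a Grassmannian, with $g^*\kappa(gx)=\kappa(x)$.

By Lemma 9, the image of $(x_i)\mapsto(\kappa(x_i))$ on $V^n$ lies in the closure of one orbit of $GL(\mathfrak c)\times S_n$. This closure is semialgebraic of dimension at most $m^2$. If $\kappa$ were not constant, the map would have rank at least $n$ somewhere, which is impossible for $n>m^2$.

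So $\kappa$ is constant, and therefore zero. Then $\mathfrak c$ consists of the constants and every $g$ is affine. Affine images of $\gamma$ are Gaussian and are not weakly dense. ∎

Call $G$ *flexible* if $\omega\mathfrak c=\{\omega X:X\in\mathfrak c\}$ is infinite-dimensional for every measurable covector field $\omega$ that is not a.e. zero. Here functions are identified when they agree a.e.

**Lemma 11.** Either $G$ is flexible, or it preserves a subspace $W\neq V$ such that the fields of the quotient architecture span a finite-dimensional space. In particular, distributionally universal architectures are flexible.

*Proof.* Let $\mathcal N$ be the set of measurable covector fields $\omega$ with $\dim\omega\mathfrak c<\infty$. It is closed under sums and under multiplication by measurable functions. It is also closed under $\omega\mapsto g^*\omega=(\omega\circ g)Dg$, because $(g^*\omega)(g^*X)=(\omega X)\circ g$.

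Choose a countable family $\omega_k\in\mathcal N$ that maximises $\int\dim U(x)\,d\gamma$, where $U(x)=\operatorname{span}_k\omega_k(x)$. The union of a maximising sequence of families attains the maximum. Every $\omega\in\mathcal N$ then lies in $U(x)$ a.e. Applying this to pullbacks by $g$ and $g^{-1}$ gives $U(gx)Dg(x)=U(x)$ a.e.

Taking translations for $g$ shows that $U(x)$ is a.e. equal to a fixed subspace $U$. Its annihilator $W$ satisfies $Dg(x)W=W$ a.e. Since $g$ is locally Lipschitz, $G$ preserves $W$. If $U=0$, then $G$ is flexible.

Otherwise let $\ell\in U$. On some set $E$ of positive measure, $\ell$ is a measurable combination of finitely many $\omega_k$, so $1_E\ell\in\mathcal N$. The restrictions to $E$ of the functions in $\ell\mathfrak s$ thus form a finite-dimensional space.

A smooth function that vanishes a.e. on $E$ has zero Taylor series at a density point $b$ of $E$, since a nonzero leading term would make it nonzero on an open cone near $b$. Hence the Taylor series of $\ell\mathfrak s$ at $b$ form a finite-dimensional space. By Lemma 8, $\ell\mathfrak s$ is finite-dimensional, and so is $\ell\mathfrak c$. Therefore $\pi_W\mathfrak c$ is finite-dimensional, and this is the space of fields of the quotient architecture.

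The last claim follows from Lemma 10 applied to the quotient. ∎

### A.2 Approximation

#### A.2.1 Invariant subspaces

**Lemma 12.** Let $G$ be flexible. Then $\mathfrak h$ acts irreducibly on $V$ in each of the following cases:

1. no subgroup of finite index is block triangular,
2. $G$ is distributionally universal and not block triangular.

*Proof.* Let $\mathcal M$ be the set of proper $\mathfrak h$-invariant subspaces of the largest dimension, and suppose that this dimension is positive.

*The set $\mathcal M$ is finite.* Let $W\ne W'$ be in $\mathcal M$. Then $W+W'=V$, so $(\pi_W,\pi_{W'})$ maps onto $V/W\times V/W'$. Each $Y\in\mathfrak s$ induces fields $Y_1$ on $V/W$ and $Y_2$ on $V/W'$. If $\theta:V/W\to V/W'$ were an isomorphism of $\mathfrak h$-modules, we would have
$$\theta\,DY_1(\pi_Wx)=DY_2(\pi_{W'}x)\,\theta\qquad\text{for all }x.$$
The two arguments vary independently, so every $Y_1$ would be affine. This contradicts flexibility. The simple modules $V/W$, $W\in\mathcal M$, are thus pairwise non-isomorphic, and $|\mathcal M|\le d$ by the Jordan–Hölder theorem.

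*The group $G$ permutes $\mathcal M$.* Fix $g\in G$ and $W\in\mathcal M$. For $X\in\bar{\mathfrak c}$, the distributional derivatives of $\pi_WX$ along $W$ vanish. So $\pi_WX$ is a.e. constant on a.e. coset of $W$.

Apply this to $g^*Y$, where $Y$ ranges over a countable $C^1_{\rm loc}$-dense subset of $\mathfrak s$ that contains a basis of the constants. For a.e. coset $L$, we find that $\pi_W(Dg)^{-1}$ equals a fixed matrix $A_L$ a.e. on $L$, and that each $A_L\,Y\circ g$ is constant on $L$.

Let $W'=\ker A_L$, which equals $Dg(x)W$ for a.e. $x\in L$. Differentiating along $L$ at such an $x$ gives $A_L\,DY(gx)W'=0$. Hence $\mathfrak hW'\subset W'$ and $W'\in\mathcal M$. Moreover $A_Lg$ has zero derivative a.e. on $L$, so $g(L)$ lies in a coset of $W'$.

For $W'\in\mathcal M$, consider the set of $L\in V/W$ for which $g(L)$ lies in a coset of $W'$. These finitely many sets are closed. Their union is dense, so they cover $V/W$. They are disjoint, because a locally bi-Lipschitz map cannot send $L$ into a flat of smaller dimension. By connectedness, one of them is all of $V/W$. The same holds for $g^{-1}$. So $G$ acts on $\mathcal M$, with $g$ mapping cosets of $W$ onto cosets of a subspace $g\cdot W$.

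*Conclusion.* The kernel of this action has finite index and is block triangular, which contradicts case 1.

In case 2, $\mathcal M$ must have two elements $W\ne W'$. Take a nondegenerate Gaussian $\mu$ under which $\pi_W$ and $\pi_{W'}$ are independent. Under $g_\#\mu$, the maps $\pi_{g\cdot W}$ and $\pi_{g\cdot W'}$ are independent. Every weak limit of such laws therefore makes the quotient maps of some two members of $\mathcal M$ independent. This fails for $(\delta_0+\delta_z)/2$ when $z$ lies in no member of $\mathcal M$, a contradiction. ∎

#### A.2.2 Smooth flows from Lipschitz layers

Call a Borel map $f:E\to V$ *approximable* if it is a limit in $\gamma$-measure on $E$ of elements of $G$. This property passes to limits in measure and to increasing unions of domains.

If $f$ is approximable, so is $g\circ f$ for $g\in G$. So is $h\circ f$, if $h$ is approximable and $f$ pulls null sets back to null sets, because then $g_k\to h$ implies $g_k\circ f\to h\circ f$.

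Let $\mathfrak l$ be the Lie algebra generated by $\mathfrak s$. It is translation invariant.

**Lemma 13.** For $Y\in\mathfrak l$ and $t\in\mathbb R$, the time-$t$ map of the local flow of $Y$ is approximable on its domain.

*Proof.* By the product formulas for the flows of sums and brackets, it suffices to treat $Y\in\mathfrak s$. Splitting mollifiers into positive and negative parts, we can write
$$Y(x)=\mathbb E\,[(g_j^*v_j)(x+a)].$$
Here $j$ is random in a finite set and, given $j$, the shift $a$ has a bounded density with compact support. Consider the random element
$$\Phi_\delta=\tau_{-a}\,g_j^{-1}\,\tau_{\delta v_j}\,g_j\,\tau_a\in G.$$
On compact sets, $|\Phi_\delta(x)-x|\le C|\delta|$ for $|\delta|\le1$. The difference quotients $(g_j^{-1}\tau_{\delta v_j}g_j-\mathrm{id})/\delta$ converge to $g_j^*v_j$ a.e. and locally boundedly, hence in $L^1_{\rm loc}$. Averaging over $a$ gives $\mathbb E[\Phi_\delta(x)-x]/\delta\to Y(x)$ locally uniformly.

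Fix $x$ in the domain of the time-$t$ map. Let $x_0=x,x_1,\dots,x_N$ be its successive images under independent copies of $\Phi_\delta$, where $\delta=t/N$. Until this sequence leaves a fixed compact neighbourhood of the true trajectory,
$$x_k=x+\delta\sum_{i<k}Y(x_i)+M_k+o(1),$$
uniformly in $k$, where $M_k$ is a martingale with $\mathbb E|M_N|^2=O(1/N)$. By the inequalities of Doob and Gronwall, $x_N$ converges in probability to the time-$t$ image of $x$. Integrating over $x$ with Fubini's theorem gives realisations of the compositions that converge in $\gamma$-measure. ∎

#### A.2.3 Polynomial flows

**Lemma 14.** Let $d\ge2$ and $0<\lambda<1$. Let $\mathfrak p=\bigoplus_{k\ge0}\mathfrak p^k$ be an infinite-dimensional Lie algebra of polynomial fields, where $\mathfrak p^k$ is homogeneous of degree $k$. Suppose that $\mathfrak p^0=V$ and that $\mathfrak p^1$ acts irreducibly. Then for every Borel $f:V\to V$ and $\varepsilon>0$ there are a compact $K$ with $\gamma(K)>1-\varepsilon$ and a finite composition $F$ of local flows of $\mathfrak p$ and copies of $x\mapsto\lambda x$, defined on $K$, such that $|F-f|<\varepsilon$ on $K$.

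*Proof.* Call a map on a compact set *attainable* if it is a uniform limit of such compositions. If $h$ is attainable on $K$ and $h'$ is attainable on a compact neighbourhood of $h(K)$, then $h'\circ h$ is attainable on $K$.

*Step 1: Ridge fields.* Let $\mathcal I$ be the module of row vectors $q\in\mathbb C[\xi_1,\dots,\xi_d]^d$ with $q(\partial)P=0$ for all $P\in\mathfrak p$. Since $\mathfrak p$ is graded and closed under differentiation, $\mathcal I$ is graded. Its part of degree $k$ is exactly the annihilator of $\mathfrak p^k$ under the perfect pairing $(q,P)\mapsto q(\partial)P$.

Suppose that $\{q(\xi):q\in\mathcal I\}$ had rank $d$ for every $\xi\neq0$. By the Nullstellensatz, the ideal generated by the determinants of $d$ elements of $\mathcal I$ would contain all monomials of large degree. By Cramer's rule, $\mathcal I$ would contain all homogeneous vectors of large degree. Then $\mathfrak p$ would be finite-dimensional.

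So there are nonzero $\xi,w\in\mathbb C^d$ with $q(\xi)w=0$ for all $q\in\mathcal I$. For $q$ homogeneous of degree $k$, we have $q(\partial)[(\xi\cdot x)^kw]=k!\,q(\xi)w$. It follows that
$$\operatorname{Re}\big(p(\xi\cdot x)\,w\big)\in\mathfrak p\qquad\text{for every complex polynomial }p.$$

*Step 2: Cuts.* Call a nonzero real covector $\eta$ together with a nonzero real vector $u$ a *cut* if the following holds. For every compact $K$ and every step function $\chi$ with no jump in $\eta(K)$, the field $\chi(\eta x)u$ is a uniform limit on $K$ of fields in $\mathfrak p$.

Multiply $\xi$ and $w$ by complex scalars so that $\eta=\operatorname{Re}\xi$ and $u=\operatorname{Re}w$ are nonzero. The set $\xi\cdot K\subset\mathbb C$ lies in finitely many disjoint closed rectangles, on each of which $\chi(\operatorname{Re}z)$ is constant. By Runge's theorem and Step 1, $(\eta,u)$ is a cut.

The connected Lie group $H$ generated by $\exp\mathfrak p^1$ preserves $\mathfrak p$. So $(\eta h^{-1},hu)$ is a cut for every $h\in H$. By irreducibility, the covectors of these cuts span $V^*$. Also by irreducibility, for $z\ne0$ the analytic function $h\mapsto\eta h^{-1}z$ is not identically zero. Given a finite subset of $V$, the covector $\eta h^{-1}$ is therefore injective on it for a dense set of $h$. The corresponding vectors $hu$ span $V$.

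*Step 3: Moving small balls.* Let $(y_i)$ and $(y_i')$ be two $N$-tuples of distinct points. We claim that, for some $r>0$, the map equal to $x+y_i'-y_i$ on each closed ball $\bar B(y_i,r)$ is attainable.

Given a tuple $(c_i)$ of distinct points, choose $d$ cuts whose vectors form a basis and whose covectors each separate the $c_i$. For small $r$, every field that is constant on each $\bar B(c_i,3r)$ is then a uniform limit of fields in $\mathfrak p$ on these balls. Their flows prove the claim for any two tuples within distance $r$ of $(c_i)$.

The claimed relation is transitive, after shrinking $r$. Since $d\ge2$, the space of tuples of distinct points is connected, and the claim follows.

*Step 4: Separating pieces.* Call disjoint compact sets $K_1,\dots,K_N$ *free* if, for any distinct $y_1,\dots,y_N$ and all large $k$, the map equal to $\lambda^kx+y_i$ on $K_i$ is attainable. By Step 3, it suffices to check one choice of the $y_i$. A single compact set is free.

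Suppose that the family is free and that $K_1=K'\cup K''$, where $\max\eta(K')<\min\eta(K'')$ for some cut $(\eta,u)$. Changing the sign of $u$, assume $\eta u\ge0$. Choose distinct $y_i$ with $\eta y_i<\eta y_1$ for $i\ge2$.

For large $k$, a level set of $\eta$ has $\lambda^kK''+y_1$ strictly above it and all other pieces strictly below it. Consider the field equal to $u$ above this level and to $0$ below it. In unit time it translates the upper piece by $u$, without approaching the level, and fixes the others. By the definition of a cut, this map is attainable on a neighbourhood of the pieces. So $K',K'',K_2,\dots,K_N$ is free, with the distinct points $y_1,y_1+u,y_2,\dots,y_N$.

*Step 5: Conclusion.* By Lusin's theorem, $f$ is continuous on a compact set of measure greater than $1-\varepsilon/2$. Take a fine grid of level sets of $d$ independent covectors of cuts. Remove thin open slabs around them, of total measure less than $\varepsilon/2$. By Step 4, the remaining nonempty pieces form a free family. If the grid is fine enough, $f$ is within $\varepsilon/2$ of a constant $y_i$ on the $i$-th piece, and we can take the $y_i$ distinct. Now take $k$ large. ∎

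#### A.2.4 Zooming in

**Lemma 15.** Let $d\ge2$, let $G$ be flexible, and let $\mathfrak h$ act irreducibly. Suppose that either

1. $G$ contains a scaling, or
2. $G$ is distributionally universal and some $|\det Dg|$ is not a.e. constant.

Then $G$ is a universal approximator.

*Proof.* Let $\mathfrak p^k$ be the space of Taylor terms of degree $k$ at $0$ of those $Y\in\mathfrak l$ whose lower terms vanish. Then $\mathfrak p=\bigoplus\mathfrak p^k$ is a Lie algebra with $\mathfrak p^0=V$ and $\mathfrak p^1\supset\mathfrak h$. By flexibility and Lemma 8, every $\mathfrak p^k$ is nonzero. So $\mathfrak p$ satisfies the hypotheses of Lemma 14.

*Step 1: A contraction.* We construct $\lambda\in(0,1)$ and a smooth chart $\Psi:\Omega\to B$ with $\Psi(0)=0$ and $D\Psi(0)=I$, where $B$ is $V$ or an open ellipsoid centred at $0$. In this chart, the maps $x\mapsto\lambda^mx$ on $B$ and their inverses on $\lambda^mB$ will be approximable. A map $F$ is approximable in the chart if $\Psi^{-1}F\Psi$ is approximable. In case 1, take $\Omega=B=V$ and $\Psi=\mathrm{id}$.

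In case 2, some element of $\mathfrak h$ has nonzero trace. Otherwise every $g^*v$ would have zero distributional divergence. Testing against the compactly supported Lipschitz function $\psi\circ g$ would give
$$\int(\partial_v\psi)\circ g\,dx=0\qquad\text{for all }\psi\in C_c^\infty,\ v\in V.$$
Each $g$ would then send Lebesgue measure to a multiple of itself, contrary to the hypothesis.

An irreducible linear Lie algebra is the sum of its centre and its derived algebra. So $\mathfrak p^1$ has a central element $C$ of trace $-d$. By Schur's lemma, $\mathbb R[C]$ is a field. Thus $C=-I$, or $C=-I+\theta J$ with $J^2=-I$. In both cases $e^{t_0C}=\lambda I$ for some $t_0>0$ and $\lambda\in(0,1)$.

Take $Z\in\mathfrak l$ with $Z(0)=0$ and $DZ(0)=C$. All eigenvalues have real part $-1$, so Sternberg's theorem gives a chart in which $Z$ is linear. Let $B$ be a small ellipsoid that is forward invariant under its flow. The required maps are local flows of $Z$, and Lemma 13 applies.

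*Step 2: Approximation on $\Omega$.* We work in the chart, which does not change leading Taylor terms. Let $P\in\mathfrak p^k$ be the leading term of $Y\in\mathfrak l$, and let $s=\lambda^m$. As $m\to\infty$, the fields $s^{-k}Y(sx)$ converge to $P$ in $C^1$ on compact subsets of $B$. Up to a change of time, their flows are conjugates of the flow of $Y$ by $x\mapsto sx$. Hence the flow of $P$ is approximable along trajectories that stay in $B$. By the product formula, the same holds for every field in $\mathfrak p$.

Now let $F$ be a composition as in Lemma 14, defined on a compact $K\subset B$, with $F(K)\subset B$. Its intermediate trajectories may leave $B$. However, $F_s(x)=sF(x/s)$ is a composition of the same kind, because $\mathfrak p$ is graded. For small $s=\lambda^m$, its trajectories from $sK$ stay in $B$. So $F(x)=s^{-1}F_s(sx)$ is approximable on $K$.

By Lemma 14, every Borel map $\Omega\to\Omega$ is approximable. This settles case 1.

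*Step 3: From $\Omega$ to $V$.* In case 2, it suffices to approximate maps $f=f_0+\delta\,\mathrm{id}$, where $f_0$ takes finitely many values and $\delta>0$. For such $f$, the measure $\mu=(\gamma+f_\#\gamma)/2$ is absolutely continuous. Distributional universality gives $g\in G$ with $g_\#\mu(\Omega)>1-\varepsilon$. The set
$$E=\{x:\ g(x)\in\Omega,\ g(f(x))\in\Omega\}$$
then has $\gamma(E)>1-2\varepsilon$. By Step 2, $gfg^{-1}$ is approximable on $gE$, so $f$ is approximable on $E$. Let $\varepsilon\to0$. ∎

#### A.2.5 Theorem 4: Approximation

*Proof.* Suppose that $G$ preserves $W\notin\{0,V\}$. Then $G$ lies in the set of maps $f$ for which $\pi_Wf$ is a.e. a function of $\pi_Wx$. This is a proper linear subspace, closed under convergence in probability. So the two alternatives exclude each other.

If $G$ is not block triangular, then it is flexible by Lemma 11, and $\mathfrak h$ is irreducible by Lemma 12. Lemma 15 shows that it is a universal approximator. ∎

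#### A.2.6 Theorem 5: Criterion

*Proof.* *Necessity.* Limits in probability of affine maps are affine. A block triangular subgroup lies in a proper closed linear subspace, so it is nowhere dense. Each map $f\mapsto g\circ f$ is a homeomorphism for convergence in probability. A finite union of cosets of that subgroup is therefore nowhere dense as well.

*Sufficiency.* By Lemmas 12 and 15, it suffices to show that $G$ is flexible. Suppose that it is not. As $G$ preserves only $0$ and $V$, Lemma 11 shows that $\mathfrak c$ is finite-dimensional.

The space $\mathfrak c$ is invariant under the flows $g^{-1}\tau_{tv}g$ of its generators, so it is a Lie algebra. By Palais' theorem, all its fields are complete. They are also analytic, because translations act on $\mathfrak c$ by matrix exponentials.

The operator $X\mapsto X(\lambda\,\cdot)$ on $\mathfrak c$ multiplies the Taylor term of degree $k$ by $\lambda^k$. It is annihilated by a nonzero polynomial, so only finitely many degrees occur. Thus $\mathfrak c$ consists of polynomial fields, and every subspace invariant under this operator is graded.

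Suppose that $\mathfrak c$ has a nonzero radical. The last nonzero term $\mathfrak a$ of the derived series of the radical is abelian and invariant under every $g^*$. The subspace $\{X(x):X\in\mathfrak a\}$ is therefore independent of $x$, nonzero and preserved by $G$. So it equals $V$. Being graded, $\mathfrak a$ contains the constants. Being abelian, it contains nothing else. Then every $g^*v$ is constant and $G$ is affine, a contradiction.

So $\mathfrak c$ is semisimple. A constant field $v\ne0$ is ad-nilpotent. The Jacobson–Morozov theorem gives $X\in\mathfrak c$ with $\partial_v^2X=[v,[v,X]]=-2v$. The quadratic part $Q\in\mathfrak c$ of $X$ then satisfies $Q(v)=-v$. On the line $\{sv\}$, its flow solves $\dot s=-s^2$, which is not complete. This is again a contradiction. ∎

#### A.2.7 Proposition 6: No $L^p$ version

*Proof.* The group contains the translations, the scalings and the non-affine shear $(z_1,z_2+z_1^2)$. Every unitary matrix has unitary roots of all orders, so every subgroup of finite index contains $U(2)$. Since $U(2)$ is transitive on the unit sphere, no such subgroup is block triangular. Theorem 5 applies.

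The Cauchy–Riemann equations pass to $L^1$ limits in the sense of distributions, and their distributional solutions are holomorphic. ∎

### A.3 Interpolation

#### A.3.1 Theorem 7, part 1: Open orbits

*Proof.* By Lemma 11, $G$ is flexible. Choose countably many fields $X_k=g_k^*v_k$ whose span $\mathfrak c'$ is $L^1_{\rm loc}$-dense in $\mathfrak c$. We regard them as functions on the set of full measure where all $g_k$ are differentiable.

We show by induction that evaluation $\mathfrak c'\to V^n$ is onto for a.e. $n$-tuple. The case $n=0$ is trivial. Fix an $n$-tuple for which evaluation is onto, and let $\mathfrak c''$ be the kernel, which has finite codimension.

Suppose that $\{X(y):X\in\mathfrak c''\}\neq V$ for $y$ in a set of positive measure. Then some measurable covector field $\omega$, not a.e. zero, annihilates $\mathfrak c''$. So $\omega\mathfrak c'$ is finite-dimensional, and by density so is $\omega\mathfrak c$. This contradicts flexibility. Fubini's theorem completes the induction.

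Now fix a tuple $\mathbf x$ at which evaluation is onto. Select $nd$ of the fields $X_k$ whose values at $\mathbf x$ form a basis of $V^n$, and let $\phi^1_t,\dots,\phi_t^{nd}$ be the corresponding curves $g_k^{-1}\tau_{tv_k}g_k$. The map $(t,x)\mapsto g_k^{-1}(g_k(x)+tv_k)$ is differentiable at $(0,x_i)$, with differential $(t,h)\mapsto h+tX_k(x_i)$. Hence
$$(t_1,\dots,t_{nd})\mapsto\phi^1_{t_1}\circ\dots\circ\phi^{nd}_{t_{nd}}(\mathbf x)$$
is continuous and has an invertible derivative at $0$. By Brouwer's fixed point theorem, its image contains a neighbourhood of $\mathbf x$. The orbit of $\mathbf x$ is therefore open.

So almost every tuple has an open orbit. By Lemma 9, any two open orbits differ by a permutation. ∎

#### A.3.2 Theorem 7, part 2: Counting orbits

*Proof.* Suppose that $G$ has an autonomous coordinate. It acts on this coordinate by monotone maps, so it preserves which of three points lies in the middle. Hence $O_3$ does not have full measure.

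Conversely, suppose that $O=O_n$ does not have full measure. Then $n\geq2$ and $1_O$ is not a.e. constant. After permuting the entries, we may assume that $1_O$ is not a.e. invariant under all translations of the last entry.

*Step 1: A preserved subspace.* Put
$$O^y=\{\mathbf x\in V^{n-1}:(\mathbf x,y)\in O\},\qquad \rho(y,y')=\gamma^{\otimes(n-1)}(O^y\triangle O^{y'}).$$
We have $O^{gy}=gO^y$, and in particular $O^y=O^0+(y,\dots,y)$. So $\rho$ is continuous, and $\rho(y,y')=0$ if and only if $y-y'$ lies in a certain closed subgroup $\Lambda\neq V$.

The group $G$ permutes the cosets of $\Lambda$, and hence also their connected components. These are the cosets of the largest subspace $W\subset\Lambda$. So $G$ preserves $W$. We assume that $W$ has codimension at least two and derive a contradiction.

*Step 2: Many separated points.* For $\psi\in C_c^\infty(V^{n-1})$, the function $h_\psi(y)=\int_{O^y}\psi$ is smooth and satisfies
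$$|h_\psi(y)-h_\psi(y')|\le C_\psi\,\rho(y,y').$$
Suppose that $\partial_vh_\psi(0)=0$ for all $\psi$. Translating $\psi$ gives $\partial_vh_\psi\equiv0$ for all $\psi$, so $\mathbb Rv\subset\Lambda$ and $v\in W$.

Two of the functions $h_\psi$ therefore have independent differentials at $0$, and their joint image contains a disc. Take preimages of a grid in this disc. For some $c>0$ and every large integer $k$, we obtain $M=\lceil ck^8\rceil$ open balls $B_1,\dots,B_M$ with $\rho>k^{-4}$ between points of different balls.

*Step 3: Too many orbits.* Let $L=k^5$ and $q=k^6$. Independently draw landmarks $\mathbf x_1,\dots,\mathbf x_L$ from $\gamma^{\otimes(n-1)}$ and points $y_{i,t}$ uniformly from $B_i$, for $i\le M$ and $t\le q$. Except with probability at most
$$qM^2(1-k^{-4})^L\le qM^2e^{-k}\longrightarrow0,$$
every set $O^{y_{i,t}}\triangle O^{y_{j,t}}$ with $i\ne j$ contains a landmark. On that event, the $M^q$ tuples
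$$(\mathbf x_1,\dots,\mathbf x_L,\,y_{i_1,1},\dots,y_{i_q,q})\in V^m,\qquad m=(n-1)L+q,$$
lie in distinct orbits, because $O$ is $G$-invariant.

Each of these tuples has a density, so almost surely all their orbits are open. By part 1 there are at most $m!$ open orbits in $V^m$. Thus $q\log M\le m\log m$, that is,
$$(8+o(1))\,k^6\log k\ \le\ (6+o(1))\,k^6\log k .$$
This fails for large $k$. Hence $W$ is a hyperplane, and $G$ has an autonomous coordinate. ∎
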